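# Quantile single-index coefficient models with more coefficient functions than observations

Claude

*Autonomous unpublished manuscript*

We study the quantile single-index coefficient model when the number $p$ of coefficient functions exceeds the sample size $n$ and no sparsity is assumed. The vector of coefficient functions is bounded, Lipschitz and separated from the constants in Euclidean norm. Its covariates are conditionally sub-Gaussian and well conditioned. The index covariates are bounded, have nondegenerate bivariate projections, and number at most $n^\nu$ for some $\nu<1$. The design is otherwise unknown. The errors may be heteroscedastic, with an $\alpha$-Hölder conditional density that is bounded away from zero at the origin. For $p\ge n\log n$, we prove that the minimax error for the index has exact order
$$\min\{1,\ \log(p/n)/\log n\}^{(1+\alpha)/2}.$$
Uniformly consistent estimation is possible if and only if $p\le n^{1+o(1)}$. The upper bound also holds for all the individual coefficient functions simultaneously, on a central interval. The lower bound holds even for a known design. For that design and a fixed index dimension, mean regression tolerates any $p=o(n^2)$.

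*Keywords:* dense high-dimensional models; minimax rate; polynomial approximation; quantile regression; single-index coefficient models

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani [13]) let the effect of covariates $Z\in\mathbb R^p$ change with other covariates $X\in\mathbb R^q$. In the single-index coefficient model (SICM) of Xia and Li [24], this change occurs through one linear combination of $X$. Zhao, Lian and Liang [25] introduced the quantile version
$$Y=\sum_{j=1}^p g_j(X^\top\beta)Z_j+e,\qquad P(e\le0\mid X,Z)=\tau,\tag{1}$$
in which the error distribution may depend on all the covariates. They studied spline estimation with $p$ and $q$ fixed, and proposed large $p$ as a direction for further work. Inference in related fixed-dimensional models is treated by Ma and He [20] and Luo, Baek and Ma [18].

The theory of quantile regression with many covariates mostly concerns situations where the whole coefficient vector can be estimated. Either $p$ is small relative to $n$ (He and Shao [14], Belloni et al. [4]), or the model is sparse (Belloni and Chernozhukov [3], Lv and Li [19]). Recent bias corrections for large panels also have many observations per nuisance parameter (Arellano, Higgins and Weidner [1], Chiang and Wu [7]). For $p$ proportional to $n$, there are precise results on robust regression and index models, mainly for Gaussian designs and responses that depend on the covariates through one linear predictor (El Karoui et al. [11], Bellec [2], Chen, Liu and Mukherjee [6]).

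We ask how many coefficient functions model (1) can contain before the index becomes impossible to estimate. One might expect the limit to be of order $n$. If $p\ge n$ and the observed vectors $Z_i$ are linearly independent, the check loss can be made zero for every $\beta$. If $p/n\to\infty$, no method estimates the conditional quantile function uniformly consistently.

We show that the index remains estimable well beyond this point, and we determine the optimal rate. Suppose, as in [25], that the error density has a bounded derivative, here on the whole line. Under the conditions of Section 2.2, the minimax error for $n\log n\le p\le n^2$ is then of order
$$\frac{\log(p/n)}{\log n}.$$
For example, the index can be estimated consistently in the presence of $n(\log n)^{100}$ unknown coefficient functions, none of them zero, with an unknown design. With $n^{1.01}$ functions, uniform consistency is impossible even for a known design. To our knowledge, consistency in heteroscedastic quantile regression with $p/n\to\infty$, a well-conditioned design and no sparsity has not been established before.

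The closest earlier work concerns the explained variance in dense linear mean regression. It can be estimated for $p=o(n^2)$ when the design covariance is known (Dicker [10], Verzelen and Gassiat [23]), but not for $p\ge n^{1+c}$ when the covariance is unknown [23]. Kong and Valiant [15] showed that a sample size sublinear in $p$ suffices for an unknown, well-conditioned covariance. They approximate its inverse by a polynomial and estimate each term without bias. They also treat a Gaussian logistic model. We take this strategy from them. It is related to higher order influence functions (Robins et al. [22]) and to polynomial methods for nonsmooth functionals (Lepski, Nemirovski and Spokoiny [16], Cai and Low [5]).

Quantile regression has no closed form to expand, and its score is discontinuous. We approximate the solution of the population estimating equation by polynomials in the data distribution, indexed by trees. Such polynomials also arise in message passing; see Montanari and Wein [21]. The main new step is a multiscale construction whose degree has the optimal order and does not depend on $p$. Our lower bound uses moment matching along a hidden direction, a device used for computational lower bounds by Diakonikolas, Kane and Stewart [9] and Damian et al. [8]. Here it gives a bound for all estimators.

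Section 2 gives the estimator and the main theorems. Section 3 contains an example and a comparison with mean regression. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2. Quantile SICM with many coefficient functions

### 2.1. Estimation

We observe $n$ independent copies of $(X,Z,Y)$ from (1), with $\|\beta\|=1$. Write $g=(g_1,\dots,g_p)^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The estimator is built in three steps.

*Polynomials in the distribution.* A **tree** $T$ consists of a root, carrying a measurable label $c:\mathbb R\to[-1,1]$, and a list $T_1,\dots,T_D$ of smaller trees, where $D\ge0$. Its value at a distribution $P$ is the vector
$$T(P)=E_P\Big[c(Y)\,Z\prod_{l=1}^D Z^\top T_l(P)\Big]\in\mathbb R^p.$$
A **tree sum** is a finite formal combination $\Theta=\sum_i a_iT^{(i)}$, with value $\Theta(P)=\sum_i a_iT^{(i)}(P)$. Its **degree** is the largest number of vertices in one of its trees. Its **weight** is $\sum_i\max(1,|a_i|)$. Lemma 3 constructs tree sums whose value approximates the quantile regression coefficient whenever that coefficient is nearly constant under $P$.

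*Estimating a tree sum.* Suppose $\Theta$ has degree at most $k$, and that we have $k$ blocks of $m$ observations from $P$. Within each tree, assign different blocks to different vertices, and define recursively
$$\hat T=\frac1m\sum_{i\in\text{root block}}c(Y_i)Z_i\prod_{l=1}^D\Big(Z_i^\top\hat T_l\; I\{|Z_i^\top\hat T_l|\le\|\hat T_l\|\log n\}\Big).\tag{2}$$
Put $\hat\Theta=\sum_i a_i\hat T^{(i)}$. This vector can be far from $\Theta(P)$ in Euclidean norm. For suitable $k$ it is nevertheless accurate in each fixed direction, and inner products of independent copies are accurate too.

*Estimating the index.* Let $\mathcal B$ be a minimal $1/n$-net of the unit sphere in $\mathbb R^q$. For $b\in\mathcal B$, let $\mathcal B_b$ be a minimal $1/n$-net of the unit vectors orthogonal to $b$. Given $\omega\in(0,1]$, define the cells
$$J(b,w,u,v)=\{x:|x^\top b-u|\le\omega,\ |x^\top w-v|\le\omega\},$$
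where $b\in\mathcal B$, $w\in\mathcal B_b$ and $u,v\in\omega\mathbb Z\cap[-2,2]$. Let $\mathcal S(b,u)$ be the collection of cells with given $b$ and $u$.

Split the sample in halves. For each cell $J$, compute $\hat\Theta$ from the first $km$ observations of each half that have $X_i\in J$. Call the results $\hat\theta_J^{(1)}$ and $\hat\theta_J^{(2)}$. If $b$ is close to the true index, all cells in $\mathcal S(b,u)$ have nearly the same coefficient vector. We therefore let $\hat\beta$ minimize over $\mathcal B$ the contrast
$$\hat Q(b)=\max_u\ \max_{J,J'\in\mathcal S(b,u)}\big(\hat\theta^{(1)}_J-\hat\theta^{(1)}_{J'}\big)^\top\big(\hat\theta^{(2)}_J-\hat\theta^{(2)}_{J'}\big).\tag{3}$$

To define $\hat g(u)$ for $|u|\le1$, round $u$ to the grid, take any $J\in\mathcal S(\hat\beta,u)$, and clip the coordinates of $\hat\theta_J^{(1)}$ to $[-L,L]$, with $L$ as below. If some cell has too few observations, return a fixed unit vector and $\hat g=0$. The choices of $\Theta,k,m,\omega$ are given in the proof of Theorem 1.

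### 2.2. Large sample properties

Fix $\tau\in(0,1)$, $\alpha>0$, $\nu\in(0,1)$ and $L\ge1$. Let $\mathcal P$ be the class of models (1) that satisfy the following conditions.

**(A1)** $\|X\|\le L\sqrt q$. For every orthonormal pair $b,w$, the vector $(X^\top b,X^\top w)$ has a density that is at least $1/L$ on $[-3,3]^2$.

**(A2)** For every unit vector $a\in\mathbb R^p$, almost surely,
$$E[(a^\top Z)^2\mid X]\ge1/L,\qquad E[\exp\{(a^\top Z)^2/L^2\}\mid X]\le2.$$

**(A3)** The conditional density $f=f(\cdot\mid X,Z)$ of $e$ satisfies $f(0)\ge1/L$. With $l$ the largest integer strictly below $\alpha$, the functions $f,\dots,f^{(l)}$ are bounded by $L$, and $|f^{(l)}(y)-f^{(l)}(y')|\le L|y-y'|^{\alpha-l}$ on $\mathbb R$.

**(A4)** $\|g(u)\|\le L$ and $\|g(u)-g(u')\|\le L|u-u'|$ for all $u,u'$. Also, $\|g(u_1)-g(u_2)\|\ge1/L$ for some $u_1,u_2\in[-1,1]$.

The size of the square in (A1) only fixes the units of $X$. Condition (A2) allows an intercept and arbitrary, unknown dependence of $Z$ on $X$ within the stated bounds. Neither the design nor the error density needs to be smooth in the covariates. Given (A2), the Euclidean bound in (A4) says that the signal $g(X^\top\beta)^\top Z$ has a bounded conditional second moment. It permits all $p$ functions to be nonzero. The last part of (A4) ensures identifiability.

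Put $\bar p=\max(p,n\log n)$ and
$$r_n=\min\Big\{1,\ \frac{\log(\bar p/n)}{\log n}\Big\}^{(1+\alpha)/2}.$$
The index is determined up to sign, so we use the loss $\ell(b,\beta)=\min(\|b-\beta\|,\|b+\beta\|)$.

**Theorem 1.** *There are $C$ and $n_0$, depending only on $(\tau,\alpha,\nu,L)$, with the following property. For $n\ge n_0$, $2\le q\le n^\nu$ and any $p$, there is an estimator such that*
$$\sup_{\mathcal P}E\min_{\sigma=\pm1}\Big\{\|\hat\beta-\sigma\beta\|+\max_{j\le p}\sup_{|u|\le1}|\hat g_j(u)-g_j(\sigma u)|\Big\}\le Cr_n.$$
*When $r_n$ is below a positive constant, the estimator is that of Section 2.1, with tuning that depends only on $n$, $p$ and the four fixed constants.*

The stochastic error of this estimator is polynomially small, so the rate comes entirely from bias. The data permit polynomials of degree $k\asymp\log n/\log(\bar p/n)$, and these achieve accuracy $k^{-(1+\alpha)/2}$.

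For the converse we use the following **reference design**: $X$ is uniform on $[-100,100]^q$, and $Z=(1,\tilde Z^\top)^\top$ with $\tilde Z\sim N(0,I_{p-1})$ independent of $X$. Let $\mathcal P_0$ consist of the models in $\mathcal P$ with this design.

**Theorem 2.** *There are positive $c,L_0,n_0$, depending only on $(\tau,\alpha)$, such that for $L\ge L_0$, $n\ge n_0$, $q\ge2$ and $p\ge n\log n$,*
$$\inf_{\hat\beta}\sup_{\mathcal P_0}E\,\ell(\hat\beta,\beta)\ge cr_n.$$

**Corollary 1.** *Let $L\ge L_0$ and $2\le q\le n^\nu$. For $p\ge n\log n$, the minimax risk for the index is of order $r_n$ over both $\mathcal P$ and $\mathcal P_0$. For any sequence $p=p_n$, a uniformly consistent index estimator exists over either class if and only if*
$$\limsup_{n\to\infty}\frac{\log p_n}{\log n}\le1.$$

Indeed, the last condition is equivalent to $r_n\to0$. If it fails, Theorem 2 applies along a subsequence on which $r_n$ stays away from zero.

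**Remark 1.** The maximum over $j$ in Theorem 1 cannot be replaced by the Euclidean norm. In the reference design, take $g(u)=(\sin u,\xi^\top)^\top$ with $\xi$ uniform on the unit sphere, and take independent errors. Even given every $\xi^\top\tilde Z_i$, the component of $\xi$ orthogonal to $\tilde Z_1,\dots,\tilde Z_n$ is symmetrically distributed. Thus every estimator has $E\|\hat\xi-\xi\|^2\ge1-n/(p-1)$.

**Remark 2.** The tree sum used in Theorem 1 has at most $n$ terms. For fixed $q$, the estimator therefore needs polynomially many arithmetic operations and label evaluations. The search in (3) is exponential in $q$.

## 3. Illustrations

### 3.1. Weak covariates cannot be ignored

In the reference design, let
$$Y=\sin(X^\top\beta)+\xi^\top\tilde Z+\sigma(X)(\epsilon-z_\tau).$$
Here $\epsilon$ is an independent standard normal variable, $z_\tau$ is its $\tau$th quantile, $1\le\sigma(X)\le2$, and every coordinate of $\xi$ equals $\pm(p-1)^{-1/2}$. When $p\gg n$, no single coordinate of $\tilde Z$ has a detectable effect. Since $\tilde Z$ is also independent of $X$, it is tempting to discard it. But the $\tau$th quantile of $Y$ given $X$ is
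$$\sin(X^\top\beta)+z_\tau\Big\{\sqrt{1+\sigma^2(X)}-\sigma(X)\Big\}.$$
For $\tau\ne1/2$, the second term is of constant order and need not be a function of $X^\top\beta$. Theorem 1 shows that the joint effect of these covariates can be removed without estimating $\xi$ consistently.

### 3.2. Comparison with mean regression

Let $\mathcal M_0$ be defined as $\mathcal P_0$, with the quantile restriction replaced by $E[e\mid X,Z]=0$ and $E[e^2\mid X,Z]\le L$.

**Proposition 1.** *Fix $q\ge2$ and a sufficiently large $L$. For $p\ge n$ and $n$ large,*
$$\inf_{\hat\beta}\sup_{\mathcal M_0}E\,\ell(\hat\beta,\beta)\asymp\min\{1,\sqrt p/n\}.$$

The upper bound combines average derivatives (Härdle and Stoker [12]) with a quadratic statistic of the kind used in [10, 15, 23]. At $p=n^{3/2}$, the mean index is estimable at rate $n^{-1/4}$, while the quantile index has no uniformly consistent estimator. The two problems have the same design and the same class of coefficient functions. The errors constructed for Theorem 2 also have bounded second moments.

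## 4. Conclusion and discussion

Under (A1)–(A4), the quantile SICM can carry $n^{1+o(1)}$ dense coefficient functions, and no more, before uniformly consistent estimation of the index fails. For $p\ge n\log n$, the exponent in the optimal rate is set by the smoothness of the error density. Knowledge of the design does not improve the rate. Neither does further smoothness of $g$, since the functions in the lower bound are analytic.

These results describe what is possible in principle. The rates are at best logarithmic, the constants are large, and the tuning uses $L$, $\alpha$ and $\nu$. We do not claim that Theorem 1 is sharp for $p<n\log n$, or that its bound for the coefficient functions is sharp. Heavier tails for $Z$, adaptive tuning and efficient computation for growing $q$ remain open.

## Appendix: Technical proofs

Throughout, $s=1+\alpha$ and $\alpha_0=\min(\alpha,1)$. Positive constants $C,c$ may change from line to line and depend only on the fixed constants of the statement being proved. We take $n$ large, and write $\|\cdot\|_\mu$ for the $L^\mu$ norm. Condition (A2) gives, for any function $\gamma$, any $\mu\ge1$ and any scalar random variable $U$,
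$$\|\gamma(X)^\top Z\|_\mu\le C\sqrt\mu\,\sup\|\gamma\|,\qquad \|E[UZ]\|+\|E[UZZ^\top]\|\le C\|U\|_2.\tag{4}$$

Call a pair $(P,\theta^*)$ **$\varepsilon$-local** if, under $P$, we have $Y=\gamma(X)^\top Z+e$, the quantile restriction and (A2)–(A3) hold, and
$$\|\theta^*\|\le L,\qquad\|\gamma(X)-\theta^*\|\le\varepsilon\quad\text{almost surely}.$$

Fix a real, even Schwartz function $K$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. It has integral one, and all its moments of positive order vanish. Let $\psi(y)=\tau-I\{y\le0\}$ and $\psi_h(y)=\int\psi(y-hz)K(z)\,dz$. Since $\psi_h'(y)=K(y/h)/h$, Fourier inversion gives
$$\sup_y|\psi_h^{(j)}(y)|\le Ch^{-j}\quad\text{for all }j\ge0,\tag{5}$$
with $C$ independent of $j$. Define
$$G_h(\theta)=E[\psi_h(Y-\theta^\top Z)Z],\qquad H_h(\theta)=E[\psi_h'(Y-\theta^\top Z)ZZ^\top],$$
and $H=E[f(0\mid X,Z)ZZ^\top]$.

**Lemma 1.** *There are constants $\eta,\varrho\in(0,1)$ such that the following holds. If $(P,\theta^*)$ is $\varepsilon$-local, $\varepsilon,h\le1$ and $\delta=\|\theta-\theta^*\|\le L$, then $\|I-\eta H\|\le\varrho$ and*
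$$\|G_h(\theta)+H(\theta-\theta^*)\|\le C(\delta^{1+\alpha_0}+\varepsilon+h^s),\tag{6}$$
$$\|H_h(\theta)-H\|\le C\{(\delta+\varepsilon)^{\alpha_0}+h^\alpha\},\tag{7}$$
$$\|\theta+\eta G_h(\theta)-\theta^*\|\le\varrho\delta+C(\varepsilon+h^s).\tag{8}$$

**Proof.** Let $F$ be the conditional distribution function of $e$. Put $V=(\theta-\gamma(X))^\top Z$ and $V_0=(\theta-\theta^*)^\top Z$. Taylor's formula and the vanishing moments of $K$ give
$$E[\psi_h(e-V)\mid X,Z]=\tau-F(V)+O(h^s),$$
$$E[\psi_h'(e-V)\mid X,Z]=f(V)+O(h^\alpha).$$
As $|f(V)-f(0)|\le L|V|^{\alpha_0}$, (7) follows from (4).

Let $G^*=E[\{\tau-F(V_0)\}Z]$. Since $F$ is Lipschitz, (4) yields $\|G_h(\theta)-G^*\|\le C(\varepsilon+h^s)$ and $\|G^*\|\le C\delta$. The bound $|F(v)-\tau-f(0)v|\le L|v|^{1+\alpha_0}$ now gives (6).

By (A3), $f$ is bounded below on a fixed neighborhood of zero. Hence $v\{F(v)-\tau\}\ge cv^2/(1+|v|)$. By the Cauchy–Schwarz inequality and (A2), for $\delta>0$,
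$$-(\theta-\theta^*)^\top G^*\ge c\,\frac{(EV_0^2)^2}{E[V_0^2(1+|V_0|)]}\ge c\delta^2.$$
Thus $\|\theta-\theta^*+\eta G^*\|^2\le(1-2c\eta+C\eta^2)\delta^2$. Also $cI\preceq H\preceq CI$. Choosing $\eta$ small proves the remaining claims. □

For $B\ge2$, define
$$\operatorname{cost}_B(\Theta)=\max\{\text{degree of }\Theta,\ \log_B(\text{weight of }\Theta)\},$$
with cost zero for the empty sum. The next lemma expands the score separately in each of a sequence of shrinking increments. Small increments need only a low degree.

**Lemma 2.** *Let $\Delta_1,\dots,\Delta_l$ be tree sums and $h\le1/2$. For a sufficiently large constant $C_1$, put*
$$D_i=\big\lceil C_1i^2\{4^{-i}h^{-2}+\log(1/h)\}\big\rceil.$$
*With $V_i=Z^\top\Delta_i(P)$, define for $\iota=0,1$*
$$\Psi_\iota=\sum_{j_1=0}^{D_1-1}\cdots\sum_{j_l=0}^{D_l-1}\psi_h^{(\iota+j_1+\dots+j_l)}(Y)\prod_{i=1}^l\frac{(-V_i)^{j_i}}{j_i!},$$
*and let $\tilde G=E[\Psi_0Z]$ and $\tilde H=E[\Psi_1ZZ^\top]$.*

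*(a) If (A2) holds, $\|\Delta_i(P)\|\le4L2^{-i}$ for all $i$, and $\theta=\sum_i\Delta_i(P)$, then*
$$\|\tilde G-G_h(\theta)\|+\|\tilde H-H_h(\theta)\|\le Ch^s.$$

*(b) Suppose $B\ge1/h$ and $\operatorname{cost}_B(\Delta_i)\le k_i$, where $k_i\ge1$. Then $\tilde G$ is the value of a tree sum of cost at most $C\sum_iD_ik_i$. For any tree sum $\Theta$, the vector $(I-\eta\tilde H)\Theta(P)$ is the value of a tree sum of cost at most $\operatorname{cost}_B(\Theta)+C\sum_iD_ik_i$. These tree sums do not depend on $P$, and $C$ does not depend on $l$.*

**Proof.** (a) Regard $\psi_h^{(\iota)}(Y-\sum_iv_i)$ as a function of $(v_1,\dots,v_l)$. Let $\mathcal R_i$ be the operator giving the remainder after Taylor expansion in $v_i$ at zero through degree $D_i-1$. Then $\Psi_\iota$ is obtained by applying $\prod_i(I-\mathcal R_i)$. Expand this product, and use the integral form of each remainder together with (5). This gives
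$$|\Psi_\iota-\psi_h^{(\iota)}(Y-\theta^\top Z)|\le Ch^{-\iota}\Big\{\prod_i(1+U_i)-1\Big\},\qquad U_i=\frac{|V_i/h|^{D_i}}{D_i!}.$$
Let $\mu_i=2i(i+1)$, so that $\sum_i1/\mu_i\le1/2$. By (4) and Stirling's bound, for $C_1$ large,
$$\|U_i\|_{\mu_i}\le\Big(\frac{C2^{-i}\sqrt{\mu_i}}{h\sqrt{D_i}}\Big)^{D_i}\le2^{-D_i}\le2^{-i}h^{s+1}.$$
Hölder's inequality, applied to each term of the expanded product, gives
$$\Big\|\prod_i(1+U_i)-1\Big\|_2\le\prod_i(1+2^{-i}h^{s+1})-1\le2h^{s+1}.$$
Now apply (4).

(b) Expand the products by multilinearity. Each term of $\tilde G$ is a multiple of a tree whose root has $j_i$ subtrees taken from $\Delta_i$. The degree is at most $1+\sum_iD_ik_i$. By (5), $\psi_h^{(j)}$ is $CB^j$ times a label. Weights are submultiplicative, so the weight is at most
$$C\prod_i\sum_{j<D_i}(B\cdot B^{k_i})^j\le CB^{2\sum_iD_ik_i}.$$
For $\tilde H\Theta(P)$, the root has one further subtree, taken from $\Theta$, and the weight has one further factor $B$. Multiplication by $\eta$ does not increase the cost. Adding two tree sums raises the larger cost by at most one. □

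**Lemma 3.** *There are constants $A\ge1$ and $c_*\in(0,1]$, and tree sums $\Theta_1,\Theta_2,\dots$, all depending only on $(\tau,\alpha,L)$, such that*
$$\operatorname{cost}_{2^t}(\Theta_t)\le A2^{2t/s}$$
*and*
$$\|\Theta_t(P)-\theta^*\|\le L2^{-t}\quad\text{for every }c_*2^{-t}\text{-local pair }(P,\theta^*).\tag{9}$$

**Proof.** Set $\Theta_0=0$, which satisfies (9). Fix $\lambda<1$ with
$$\lambda(1+\alpha_0)>1,\qquad\lambda+\alpha/(2s)>1.$$

*Step 1: the recursion.* Let $t>t_0$, where $t_0$ is chosen below, and suppose (9) holds at all earlier stages. Put $t'=\lceil\lambda t\rceil$ and $\Delta_i=\Theta_i-\Theta_{i-1}$ for $i\le t'$. A $c_*2^{-t}$-local pair is also local at every earlier stage. Thus $\|\Delta_i(P)\|\le3L2^{-i}$.

Apply Lemma 2 to these increments twice. Form $\tilde G$ with bandwidth $h=c_02^{-t/s}$, and form $\tilde H$ with the larger bandwidth $h'=2^{-t/(2s)}$. Define $\Theta_t$ by the approximate Newton step
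$$\Theta_t(P)=\Theta_{t'}(P)+M\tilde G,\qquad M=\eta\sum_{j=0}^{t^2-1}(I-\eta\tilde H)^j.$$
By Lemma 2(b), this is a tree sum.

By (7) and Lemma 2(a), $\|\tilde H-H\|\le C\{2^{-\alpha_0t'}+(h')^\alpha\}$. For large $t$, it follows that $\|I-\eta\tilde H\|\le\varrho_1:=(1+\varrho)/2$ and $\|M\|\le C$. Since $M\tilde H=I-(I-\eta\tilde H)^{t^2}$,
$$\|I-MH\|\le\varrho_1^{t^2}+C\{2^{-\alpha_0t'}+(h')^\alpha\}.$$
With $\theta=\Theta_{t'}(P)$, we have
$$\Theta_t(P)-\theta^*=(I-MH)(\theta-\theta^*)+M\{\tilde G+H(\theta-\theta^*)\}.$$
By (6) and Lemma 2(a), the norm of this vector is at most
$$C2^{-t'}\big\{\varrho_1^{t^2}+2^{-\alpha_0t'}+(h')^\alpha\big\}+C(c_*+c_0^s)2^{-t}.$$
The first term is $o(2^{-t})$ by the choice of $\lambda$. Choose $c_0$ and $c_*$ small, and then $t_0$ large, so that (9) holds, $t'<t$, and $h,h'\in[2^{-t},1/2]$. These choices do not depend on the initial tree sums. They remain valid if $c_*$ is decreased.

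*Step 2: the initial stages.* Fix a small bandwidth $h$. Starting from $\Theta=0$, repeatedly replace $\Theta$ by $\Theta+\eta\tilde G$, where $\tilde G$ is formed with $l=1$ and $\Delta_1=\Theta$. As long as the error $\delta$ is at most $L$, we have $\|\Theta(P)\|\le2L$, so Lemma 2(a) applies. By (8), for a $c_*$-local pair the next error is at most $\varrho\delta+C(c_*+h^s)$.

Choose $h$ and decrease $c_*$ so that $C(c_*+h^s)\le(1-\varrho)L2^{-t_0-1}$. The error then stays at most $L$, and is at most $L2^{-t_0}$ after a fixed number of steps. Use the resulting tree sum for each of $\Theta_1,\dots,\Theta_{t_0}$.

*Step 3: the cost.* Define
$$k_i=\max\Big\{1,\ \max_{1\le j\le i}\operatorname{cost}_{2^j}(\Theta_j)\Big\},\qquad S_t=\sum_{i\le t}i^24^{-i}k_i.$$
At stage $t>t_0$ use $B=2^t$. Then $\operatorname{cost}_B(\Delta_i)\le2k_i$. For the bandwidth $h$,
$$\sum_{i\le t'}D_ik_i\le C(h^{-2}S_{t'}+t^4k_{t'}),$$
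and the analogous bound holds for $h'$. We have $h^{-2}+t^2(h')^{-2}\le C2^{2t/s}$. Adding $t^2+1$ tree sums raises the largest cost by at most two. Lemma 2(b) therefore gives
$$\operatorname{cost}_{2^t}(\Theta_t)\le C_2\big(2^{2t/s}S_{t'}+t^6k_{t'}\big).\tag{10}$$

Let $A_t=\max_{i\le t}2^{-2i/s}k_i$. Because $s>1$ and $\lambda<1$, we can fix $t_1\ge t_0$ such that
$$C_2\sum_{i>t_1}i^24^{-i}2^{2i/s}\le\frac14,\qquad C_2t^62^{-2(t-t')/s}\le\frac14\quad(t>t_1).$$
For $t>t_1$, (10) implies $A_t\le\max\{A_{t-1},\ C_2S_{t_1}+A_{t-1}/2\}$. Hence $A_t\le\max(A_{t_1},2C_2S_{t_1})$ for all $t$. □

We next control the stochastic error. Fix $2\le\mu\le n$. For a random vector $\hat\theta$ with nonrandom target $\theta$, put
$$N(\hat\theta,\theta)=\|\theta\|+\big\|\,\|\hat\theta\|\,\big\|_\mu+\sqrt{\bar p/\mu}\,\sup_{\|a\|=1}\|a^\top(\hat\theta-\theta)\|_\mu.$$
This is a norm of the pair $(\hat\theta,\theta)$.

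**Lemma 4.** *Suppose $P$ satisfies (A2), $\bar p\le n^2$, $m\le n$, and $\Theta$ has degree at most $k\le\log n$. Then*
$$N(\hat\Theta,\Theta(P))\le(\text{weight of }\Theta)\big\{(\log n)^2\sqrt{\bar p/m}\big\}^k.$$

**Proof.** Consider one step of (2). The vectors $\hat T_1,\dots,\hat T_D$ and the root block are mutually independent. Write $N_l=N(\hat T_l,T_l(P))$ and $U=\prod_l\|\hat T_l\|$. By independence, $\|U\|_\mu\le\prod_lN_l$.

By (4) and Hölder's inequality, a product of $D+1$ unit linear forms in $Z$ has $L^2$ norm at most $\Gamma=\{C(D+1)\}^{(D+1)/2}$. Thus the multilinear map
$$\mathcal A(\theta_1,\dots,\theta_D)=E\Big[c(Y)Z\prod_lZ^\top\theta_l\Big]$$
has norm at most $\Gamma$. Conditionally on the $\hat T_l$, write
$$\hat T=\mathcal A(\hat T_1,\dots,\hat T_D)+R+S,$$
where $R$ is the truncation bias and $S$ is a centered average.

Each truncation occurs with probability at most $2\exp\{-(\log n)^2/L^2\}\le n^{-3}$. The Cauchy–Schwarz inequality gives
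$$\|R\|\le\Gamma U(Dn^{-3})^{1/2}\le\Gamma U\bar p^{-1/2}.$$

Each summand in (2) is $Z_i$ times a scalar bounded by $(\log n)^DU$. Hence every unit projection of $S$ is conditionally sub-Gaussian with parameter $C(\log n)^DU/\sqrt m$. A union bound over a $1/2$-net of the sphere, of size at most $5^p$, also controls $\|S\|$. Since $p+\mu\le2\bar p$, we obtain
$$\big\|\,\|S\|\,\big\|_\mu+\sqrt{\bar p/\mu}\,\sup_{\|a\|=1}\|a^\top S\|_\mu\le C(\log n)^D\sqrt{\bar p/m}\,\prod_lN_l.$$

Finally, replace the arguments of $\mathcal A$ by their targets one at a time. For a unit vector $a$,
$$a^\top\{\mathcal A(\hat T_1,\dots,\hat T_D)-T(P)\}=\sum_lv_l^\top\{\hat T_l-T_l(P)\},$$
where $v_l$ is independent of $\hat T_l$ and
$$\|v_l\|\le\Gamma\prod_{i<l}\|\hat T_i\|\prod_{i>l}\|T_i(P)\|.$$
Conditioning on $v_l$ shows that each term has $L^\mu$ norm at most $\Gamma\sqrt{\mu/\bar p}\,\prod_iN_i$.

Combining these bounds and using $D+1\le\log n$,
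$$N(\hat T,T(P))\le C\big\{(D+1)\Gamma+(\log n)^D\sqrt{\bar p/m}\big\}\prod_lN_l\le(\log n)^{D+1}\sqrt{\bar p/m}\,\prod_lN_l.$$
The sum of $D+1$ over the vertices of a tree is less than $2k$. Induction over the tree and the triangle inequality complete the proof. □

**Proof of Theorem 1.** Let $\kappa=\log n/\log(\bar p/n)$, so that $\kappa\le\log n$. Let $t$ be the largest integer with $A2^{2t/s}\le c_1\kappa$, where $c_1\le1$ is fixed below. If $t<1$, then $r_n\ge c$ and a constant estimator suffices. Otherwise $\kappa>1$, so $\bar p\le n^2$. Take $\Theta=\Theta_t$ and
$$\delta=2^{-t},\quad k=\lfloor A2^{2t/s}\rfloor,\quad\omega=\frac{c_*\delta}{3L},\quad m=\Big\lfloor\frac{n\omega^2}{2Lk}\Big\rfloor,\quad\mu=\lceil12q\log n\rceil.$$
Then $(\log n)^{-s/2}\le\delta\le Cr_n$ and $\mu\le n$. The weight of $\Theta$ is at most $4^{tk}$.

*Stochastic error.* There are at most $n^{5q}$ cells. By (A1), each has probability at least $4\omega^2/L$. By the binomial Chernoff bound, the probability that some cell has fewer than $km$ observations in one of the halves is at most $2n^{5q}\exp(-cn\omega^2)\le1/n$. We may therefore analyze the estimator after extending the halves to two independent infinite samples.

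For each cell $J$, the observations used are then independent draws from $P_J$, the conditional law given $X\in J$. This law satisfies (A2)–(A3). Write $\theta_J=\Theta(P_J)$.

Both $4^t$ and $n/m$ are bounded by fixed powers of $\log n$, and $\log n\le\bar p/n$. Lemma 4 thus gives, for $i=1,2$,
$$N(\hat\theta_J^{(i)},\theta_J)\le\big\{4^t(\log n)^2\sqrt{\bar p/m}\big\}^k\le(\bar p/n)^{C_3k}\le n^{C_3c_1},$$
where $C_3$ does not depend on $c_1$. Choose $c_1$ so that $C_3c_1\le(1-\nu)/8$. In particular, $\Theta$ has at most $n$ terms.

If $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$ are independent and $N(\hat\theta^{(i)},\theta)\le M$, the identity
$$\hat\theta^{(1)\top}\hat\theta^{(2)}-\|\theta\|^2=\hat\theta^{(1)\top}(\hat\theta^{(2)}-\theta)+\theta^\top(\hat\theta^{(1)}-\theta)$$
bounds the $L^\mu$ norm of the left side by $2M^2\sqrt{\mu/\bar p}$. Apply this to the differences in (3), with $M=2n^{(1-\nu)/8}$. Each inner product there estimates $\|\theta_J-\theta_{J'}\|^2$ with $L^\mu$ error at most $Cn^{-(1-\nu)/4}=o(\delta^2)$. The same bound holds for each coordinate of $\hat\theta_J^{(1)}-\theta_J$.

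By Markov's inequality, each of these errors exceeds $\delta^2$ with probability at most $\exp(-\mu)$. There are at most $2n^{10q}$ of them. Thus, outside an event of probability at most $1/n$, all are at most $\delta^2$. We work on this good event.

*Identification.* By Lemma 3 and (A4),
$$|X^\top\beta-u_*|\le3\omega\text{ on }\{X\in J\}\quad\Longrightarrow\quad\|\theta_J-g(u_*)\|\le L\delta.\tag{11}$$
Let
$$Q(b)=\max_u\max_{J,J'\in\mathcal S(b,u)}\|\theta_J-\theta_{J'}\|^2.$$
Choose $b_0\in\mathcal B$ within $1/n$ of $\beta$. Since $\|X\|/n\le\omega$, (11) applies with $u_*=u$ to every cell in $\mathcal S(b_0,u)$. Hence $Q(b_0)\le4L^2\delta^2$, and
$$Q(\hat\beta)\le Q(b_0)+2\delta^2\le C\delta^2.\tag{12}$$

Write $\beta=\hat\beta\cos\vartheta+w_0\sin\vartheta$, where $w_0$ is a unit vector orthogonal to $\hat\beta$ and $\vartheta\in[0,\pi]$. Choose $w\in\mathcal B_{\hat\beta}$ within $1/n$ of $w_0$. Then (11) applies to $J(\hat\beta,w,u,v)$ with $u_*=u\cos\vartheta+v\sin\vartheta$.

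Suppose $\sin\vartheta>0$. Divide the interval between the points $u_1,u_2$ of (A4) into at most $3/\sin\vartheta$ pieces of length at most $\sin\vartheta$. One piece $[z,z']$ satisfies $\|g(z)-g(z')\|\ge\sin\vartheta/(3L)$. The numbers
$$u=z\cos\vartheta,\qquad v=z\sin\vartheta,\qquad v'=v+(z'-z)/\sin\vartheta$$
lie in $[-2,2]$. The pairs $(u,v)$ and $(u,v')$ give $u_*=z$ and $u_*=z'$. Rounding them to the grid and using (11), we get
$$Q(\hat\beta)^{1/2}\ge\frac{\sin\vartheta}{3L}-C\delta.$$
By (12), $\sin\vartheta\le C\delta$. This also holds trivially if $\sin\vartheta=0$. Choose $\sigma=\pm1$ with $\sigma\cos\vartheta\ge0$. Then $\|\hat\beta-\sigma\beta\|\le\sqrt2\sin\vartheta\le C\delta$.

For a grid point $u$, (12) shows that every $\theta_J$ with $J\in\mathcal S(\hat\beta,u)$ is within $C\delta$ of $\theta_{J(\hat\beta,w,u,0)}$. By (11), the latter is within $C\delta$ of $g(u\cos\vartheta)$, and hence of $g(\sigma u)$. The coordinatewise stochastic bound and the Lipschitz condition give the claim for $\hat g$. The loss is bounded, so the exceptional events contribute $O(1/n)\le Cr_n$ to its expectation. □

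For the lower bound, we need a perturbation that moves a conditional quantile but is orthogonal to all low-degree polynomials in a Gaussian covariate.

**Lemma 5.** *For every sufficiently large integer $k$, there is a smooth function $\Lambda$ on $\mathbb R^2$ such that, with $W\sim N(0,1)$,*
$$\Lambda(y,y)=1,\qquad E[\Lambda(y,W)W^j]=0\quad(y\in\mathbb R,\ 0\le j<k),$$
*and*
$$|\partial_y^i\Lambda(y,w)|\le Ck^{i/2}(1+|y-w|)^{-4}\qquad(0\le i\le\lceil\alpha\rceil+1).\tag{13}$$

**Proof.** Fix a real, even Schwartz function $\chi$ with $\chi(0)=1$ whose Fourier transform is supported in $\{4\le|\zeta|\le5\}$. Let $\phi_0,\phi_1,\dots$ be the Hermite functions, orthonormal for Lebesgue measure. The span $\mathcal H_l$ of the first $l$ of them consists of the polynomials of degree less than $l$ multiplied by $\exp(-w^2/2)$. Define
$$a_j(y)=\int\chi(\sqrt k(y-w))\phi_j(w)\,dw,\qquad R(y,w)=\sum_{j<k}a_j(y)\phi_j(w),$$
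$$\Lambda(y,w)=\frac{\chi(\sqrt k(y-w))-R(y,w)}{1-R(y,y)}.$$
As a function of $w$, the numerator is orthogonal to $\mathcal H_k$. The two identities therefore hold provided the denominator is nonzero. It remains to bound $R$.

The Hermite recurrences show that differentiation and multiplication by the variable each map $\mathcal H_l$ into $\mathcal H_{l+1}$, with $L^2(\mathbb R)$ operator norm at most $\sqrt{2l}$. Thus every fixed Schwartz seminorm of $\phi_j$, $j<k$, is at most $k^C$. Moreover, for $\phi\in\mathcal H_{2k}$,
$$\|\phi\,I\{|\zeta|\ge4\sqrt k\}\|_2\le(4\sqrt k)^{-k}\|\zeta^k\phi\|_2\le(\sqrt6/4)^k\|\phi\|_2\le(2/3)^k\|\phi\|_2.$$

The Fourier transform of $a_j$ is a constant multiple of $k^{-1/2}\hat\chi(\zeta/\sqrt k)\phi_j(\zeta)$, with the modulus of the constant independent of $j$. It vanishes for $|\zeta|<4\sqrt k$. By Leibniz's rule and the last display, any fixed derivative of it, multiplied by any fixed power of $\zeta$, has $L^2$ norm at most $k^C(2/3)^k$. Plancherel's identity and the Sobolev inequality give a bound of the same form for every fixed Schwartz seminorm of $a_j$. Hence, for $i,i'\le\lceil\alpha\rceil+1$,
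$$|\partial_y^i\partial_w^{i'}R(y,w)|\le k^C(2/3)^k(1+|y|)^{-4}(1+|w|)^{-4}.$$
For large $k$, the denominator is therefore at least $1/2$ and has bounded derivatives of the required orders. Since $(1+|y|)(1+|w|)\ge1+|y-w|$, (13) follows. □

**Proof of Theorem 2.** An isotropic log-concave density on $\mathbb R^2$ is bounded below by a positive absolute constant on the disc of radius $1/9$ about the origin (Lovász and Vempala [17], Theorem 5.14). Applied to the standardized bivariate projections of $X$, this shows that the reference design satisfies (A1) for large $L$, uniformly in $q$. It also satisfies (A2).

*The two hypotheses.* Let $k_0$ be large enough for Lemma 5, and put
$$k=\max\{k_0,\ \lceil16\log n/\log(p/n)\rceil\}.$$
Choose unit vectors $\beta_0,\beta_1$ supported on the first two coordinates with $\|\beta_0-\beta_1\|=c_2k^{-s/2}$, for a small constant $c_2$. For a unit vector $\xi\in\mathbb R^{p-1}$, take $g(u)=(\sin u,\xi^\top)^\top$, which satisfies (A4). Write
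$$W=\xi^\top\tilde Z,\qquad m_\iota(x)=\sin(x^\top\beta_\iota),\qquad d(x)=m_1(x)-m_0(x).$$
Then $|d(x)|\le Cc_2k^{-s/2}$ on the cube.

Let $F_*$ be the Student distribution function with three degrees of freedom, shifted so that $F_*(0)=\tau$. Its density has bounded derivatives of every order and satisfies $f_*(y)\asymp(1+|y|)^{-4}$. Define two conditional distributions of $Y$ given $X=x$ and $W=w$:
$$F_0(y\mid x,w)=F_*(y-m_0(x)-w),$$
$$F_1(y\mid x,w)=F_0(y\mid x,w)+\{\tau-F_*(d(x))\}\,\Lambda(y-m_1(x),w).$$
The difference of their densities is
$$D(y,x,w)=\{\tau-F_*(d(x))\}\,\partial_y\Lambda(y-m_1(x),w).$$
By (13), for small $c_2$, $|D|$ is at most half the density of $F_0$. It also integrates to zero in $y$. Hence $F_1$ is a distribution function. Since $\Lambda(w,w)=1$,
$$F_\iota(m_\iota(x)+w\mid x,w)=\tau,\qquad\iota=0,1.$$

Interpolation between the derivative bounds in (13) shows that the $\alpha$-Hölder norm of $D$ in $y$ is at most $Cc_2k^{-s/2}k^{(1+\alpha)/2}=Cc_2$. Thus, for $L\ge L_0$ and every $\xi$, $F_\iota$ defines a model in $\mathcal P_0$ with index $\beta_\iota$.

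*Total variation.* Draw $\xi$ uniformly from the sphere. Let $\mathbb Q_i$ be the resulting law of the sample when the first $i$ responses follow $F_1$ and the others follow $F_0$. We compare $\mathbb Q_i$ with $\mathbb Q_{i-1}$.

Revealing $W_l=\xi^\top\tilde Z_l$ for all $l\ne i$ can only increase the distance. Let $\mathcal F$ be generated by $(\tilde Z_l,W_l)$, $l\ne i$. All the available variables other than $Y_i$ have the same joint law under the two measures. Given these variables, the law of $\xi$ depends only on $\mathcal F$. Therefore
$$\operatorname{TV}(\mathbb Q_i,\mathbb Q_{i-1})\le\int E\big|E[D(y,X_i,\xi^\top\tilde Z_i)\mid\mathcal F,X_i,\tilde Z_i]\big|\,dy.\tag{14}$$

Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F$. Let $d_j(y,x)$ be the coefficients of $D(y,x,\cdot)$ in the orthonormal Hermite polynomial basis of $N(0,1)$. By Lemma 5, they vanish for $j<k$, and
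$$\sum_jd_j^2(y,x)=ED^2(y,x,W)\le C(1+|y|)^{-8}.$$
By Mehler's identity, the inner conditional expectation in (14) has second moment, given $X_i=x$, equal to
$$\sum_{j\ge k}d_j^2(y,x)\,E(\xi^\top\xi')^j\le C(1+|y|)^{-8}E|\xi^\top\xi'|^k.$$
So (14) is at most $C(E|\xi^\top\xi'|^k)^{1/2}$.

Let $\Pi$ project onto the span of the $\tilde Z_l$, $l\ne i$. Given $\mathcal F$, the vector $\Pi\xi$ is known, and $(I-\Pi)\xi$ is uniform on a sphere of radius at most one in a space of dimension $p-n$. Hence
$$|\xi^\top\xi'|\le\|\Pi\xi\|^2+|U|,$$
where $U$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{p-n}$. The squared length of $l$ coordinates of a uniform unit vector in $\mathbb R^M$ has $k$th moment
$$\prod_{j<k}\frac{l+2j}{M+2j}\le\Big(\frac{l+2k}{M}\Big)^k.$$
Since $\Pi$ is independent of $\xi$, $k\le n$ and $p\ge n\log n$, we get for large $n$
$$\|\xi^\top\xi'\|_k\le\frac{n+2k}{p-1}+\sqrt{\frac{1+2k}{p-n}}\le(n/p)^{1/4}.$$
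Summing over $i$ gives
$$\operatorname{TV}(\mathbb Q_0,\mathbb Q_n)\le Cn(n/p)^{k/8}\le C/n.$$
Le Cam's inequality for two mixtures now bounds the minimax risk below by $c\,\ell(\beta_0,\beta_1)\ge ck^{-s/2}\ge cr_n$. □

**Proof of Proposition 1.** Constants here may depend on $q$.

*Upper bound.* Let $\varphi_1,\varphi_2,\dots$ be the product sine basis of $L^2$ on the cube. These functions vanish on the boundary. The real functions $\gamma$ on the cube that are bounded by $L$, are $L$-Lipschitz and have oscillation at least $1/L$ form a compact set in the supremum norm. For each of them, $E[\gamma\nabla\varphi_l]=-E[\varphi_l\nabla\gamma]$ is nonzero for some $l$. By compactness, there are $l_0$ and $c>0$ such that $\sum_{l\le l_0}\|E[\gamma\nabla\varphi_l]\|^2\ge c$ on this set.

Since $E[YZ\mid X]=g(X^\top\beta)$, integration by parts gives
$$A_l:=E[YZ\nabla\varphi_l(X)^\top]=-E[g'(X^\top\beta)\varphi_l(X)]\,\beta^\top.$$
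By (A4), $\gamma(x)=a^\top g(x^\top\beta)$ belongs to the compact set above for some unit vector $a$. Therefore $\sum_{l\le l_0}A_l^\top A_l=\lambda\beta\beta^\top$ with $\lambda\ge c$.

Estimate $A_l$ by its sample averages $\hat A_l^{(1)}$ and $\hat A_l^{(2)}$ on the two halves. Their columns have bounded means and covariance matrices of norm at most $C/n$. Thus $\sum_{l\le l_0}\hat A_l^{(1)\top}\hat A_l^{(2)}$ is unbiased for $\lambda\beta\beta^\top$, and each entry has variance at most $C(1/n+p/n^2)$. By the Davis–Kahan inequality, the leading eigenvector of its symmetric part has risk at most $C\sqrt p/n$.

*Lower bound.* Use standard normal errors. Let $g_1=0$, and let the remaining coordinates of $g(u)$ be $\xi_1\cos u+\xi_2\sin u$, with $\xi_1,\xi_2$ independent $N(0,I/(p-1))$ vectors. Condition (A4) holds with prior probability tending to one. Given the covariates, the response vector is centered normal with covariance
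$$\Sigma_\beta=I+\Big(\cos\{(X_i-X_j)^\top\beta\}\,\frac{\tilde Z_i^\top\tilde Z_j}{p-1}\Big)_{i,j}\succeq I.$$
The diagonal does not depend on $\beta$. The Kullback–Leibler divergence between the mixtures at $\beta$ and $\beta'$ is therefore at most
$$\tfrac12E\|\Sigma_\beta-\Sigma_{\beta'}\|_F^2\le Cn^2\|\beta-\beta'\|^2/p.$$
Take $\|\beta-\beta'\|=c\min(1,\sqrt p/n)$ with $c$ small. Conditioning the prior on (A4) changes each mixture by $o(1)$ in total variation. The inequalities of Pinsker and Le Cam complete the proof. □
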